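\documentclass[twocolumn,prx,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\usepackage[colorlinks=true,allcolors=teal]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Non-linear Pauli shadow tomography at the cost of a single observable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Without quantum memory, estimating all Pauli expectation values of an $n$-qubit state $\rho$ takes $\Omega(d)$ copies, where $d=2^n$. We show that the non-linear version of this task is quadratically easier. An adaptive single-copy protocol estimates all $4^n$ values $\Tr(P\rho^2)$, and all $16^n$ correlators $\Tr(P\rho Q\rho)$, to error $\varepsilon$ from $\sqrt d\,\poly(n/\varepsilon)$ copies. Up to the polynomial factor, this is the cost of the purity alone. The best previous bound was linear in $d$. For each fixed $t\ge3$ and small constant error, all values $\Tr(P\rho^t)$ cost only a constant factor more than $\Tr(\rho^t)$. Adaptivity is essential: for every $\gamma>0$, non-adaptive protocols need $\Omega(d^{1-\gamma})$ copies at some constant error. Finally, we prove that estimating $\Tr(O\rho^2)$ takes $\Omega(\max\{\sqrt d/\varepsilon,1/\varepsilon^2\})$ copies for every observable of norm one. This settles the low-rank question of Du \emph{et al.} and shows that their observable-driven protocol is optimal for every observable.
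\end{abstract}

\maketitle

\section{Introduction}

Many quantities of experimental interest are quadratic in the density matrix. Virtual cooling and virtual distillation replace $\Tr(O\rho)$ by $\Tr(O\rho^2)/\Tr(\rho^2)$~\cite{Cotler,Huggins,Koczor}. Correlators $\Tr(O_1\rho O_2\rho)$ diagnose mixed-state phases~\cite{LeeJianXu,Lessa} and bound the quantum Fisher information~\cite{Rath}. These applications seldom stop at one observable. One wants the terms of a Hamiltonian, a collection of string operators, or an order parameter that has yet to be identified. The natural target is therefore the whole Pauli expansion of $\rho^2$.

The cost of one such number is by now well understood for devices that measure one copy at a time. The observable-driven randomized measurement (ORM) of Du \emph{et al.}~\cite{Du} estimates $\Tr(O\rho^2)$ from $\cO(\sqrt d)$ copies in dimension $d$, which is optimal when $O$ has large trace norm~\cite{Ye}. Liu~\cite{Liu} determined the worst-case cost of one value $\Tr(O\rho^t)$ for each fixed $t$, improving on non-adaptive collision estimators~\cite{Li}. The protocols of Refs.~\cite{Du,Liu} are tailored to $O$, so $M$ observables cost $M$ times as much. Classical shadows~\cite{HKP,Seif} reuse their data, but need order $d$ copies for Pauli observables. For $M$ values $\Tr(P\rho^2)$, the known options were thus about $M\sqrt d$ or $d\log M$ copies. The recent protocol of Chen \emph{et al.}~\cite{PVD} learns all of them from $\cO(n)$ copies, but it relies on joint measurements of two replicas.

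There is a good reason to expect that $d$ cannot be beaten with single copies. Already the \emph{linear} values $\Tr(P\rho)$ require $\Omega(d)$ copies, even with adaptive measurements, because the Pauli operators are strongly incompatible~\cite{CCHL,CGY}. The non-linear problem seems to add a second difficulty to this one.

In this work, we show that this expectation is wrong. All values $\Tr(P\rho^2)$, and indeed all correlators $\Tr(P\rho Q\rho)$, can be estimated from $\sqrt d\,\poly(n/\varepsilon)$ single copies of an arbitrary state (Theorem~\ref{thm:main}). The exponent is optimal, since the purity is among the outputs. For a state of constant purity, the Pauli expansion of the distilled state $\rho^2/\Tr(\rho^2)$ is therefore quadratically cheaper to learn than that of the state actually prepared. The same data reduce the Pauli expansion of every higher power of $\rho$ to a number of observables that does not grow with $n$ (Theorem~\ref{thm:rep}). This gives the optimal dimension dependence at every fixed order.

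The protocol rests on a dichotomy. Random Clifford measurements first identify the Pauli operators for which $\Tr(P\rho P\rho)$ is not small. Only these matter. If there are fewer than $\sqrt d$ of them, we measure their correlators along perfect matchings, one whole matching at a time, and complete the matrix using its low effective rank. If there are more, a suitable combination of $\sqrt d$ of them points to a subspace of dimension about $\sqrt d$ in which $\rho$ has a heavy direction. We find that direction by tomography, filter it out, and start again.

Two lower bounds complete the picture. No non-adaptive protocol, and hence no choice of random unitary ensemble, improves the exponent of classical shadows at all constant precisions (Theorem~\ref{thm:nonadaptive}). Moreover, the cost of ORM is unavoidable for \emph{every} observable of norm one, in both dimension and precision (Theorem~\ref{thm:every}). For low-rank observables, even the $\sqrt d$ dependence was left open in Ref.~\cite{Du}.

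Section~\ref{sec:revisit} fixes the model and recalls the results that we use. Section~\ref{sec:protocol} presents the protocol, Sec.~\ref{sec:limits} the lower bounds, and Sec.~\ref{sec:applications} the applications. Section~\ref{sec:outlook} discusses what remains open. Longer proofs are in the appendices, and Table~\ref{tab:summary} compares the bounds.

\begin{table*}[t]
\centering
\begin{tabular}{l|c|c|c}
\hline\hline
Target & Previous lower bound & Previous upper bound & This work\\
\hline
All $\Tr(P\rho)$ & $\Omega(d)$~\cite{CCHL} & $\tilde\cO(d)$~\cite{HKP} & --\\
All $\Tr(P\rho^2)$, or all $\Tr(P\rho Q\rho)$ & $\Omega(\sqrt d)$~\cite{CCHL} & $\tilde\cO(d)$ (shadows) & $\tilde\Theta(\sqrt d)$\\
All $\Tr(P\rho^t)$, fixed $t\ge3$ & $\Omega(d^{h/(h+1)})$~\cite{Liu} & $\tilde\cO(d)$ (shadows) & $\Theta(d^{h/(h+1)})$\\
All $\Tr(P\rho^2)$, non-adaptive & $\Omega(\sqrt d)$~\cite{CCHL} & $\tilde\cO(d)$ (shadows) & $\Omega(d^{1-\gamma})$\\
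One $\Tr(O\rho^2)$, $O$ of low rank & open~\cite{Du} & $\cO(\sqrt d)$~\cite{Du} & $\Theta(\sqrt d)$\\
\hline\hline
\end{tabular}
\caption{Single-copy sample complexities at sufficiently small constant error. Tildes hide factors polynomial in $n=\log_2d$, and $h=\lceil\log_2t\rceil$. In the fourth row, $\gamma>0$ is arbitrary and the error depends on $\gamma$.}
\label{tab:summary}
\end{table*}

\section{Revisit: Single-copy estimation of one non-linear observable}\label{sec:revisit}

Let $\rho$ be an unknown state in dimension $d=2^n$, and let $\cP_n=\{I,X,Y,Z\}^{\otimes n}$. A \emph{single-copy protocol} measures each copy with an arbitrary positive operator-valued measure (POVM) and retains only classical data. The POVM may depend on earlier outcomes. The protocol is \emph{non-adaptive} if all POVMs are fixed by a random seed. Errors are additive, accuracy and failure parameters lie in $(0,1/2)$, and the success probability is $2/3$ unless stated otherwise.

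\begin{fact}[One quadratic observable~\cite{Du}]\label{fact:orm}
For Hermitian $O$ with $\|O\|_\infty\le1$, ORM estimates $\Tr(O\rho^2)$ to error $\varepsilon$, with probability $1-\delta$, from $\cO(\max\{\sqrt d/\varepsilon,\varepsilon^{-2}\}\log[\delta^{-1}\log\varepsilon^{-1}])$ copies.
\end{fact}

\begin{fact}[One observable at higher order~{\cite[Theorem~1, Corollary~2]{Liu}}]\label{fact:liu}
Fix an integer $t\ge2$ and a sufficiently small constant error, and let $h=\lceil\log_2t\rceil$. For Hermitian $O$ with $\|O\|_\infty\le1$, a single-copy protocol estimates $\Tr(O\rho^t)$ from $\cO(d^{h/(h+1)})$ copies. For $O=\Id$, this many copies are necessary.
\end{fact}

We will also measure filtered states $\sigma=\Pi^\perp\rho\Pi^\perp$, where $\Pi$ is a known projector and $\Pi^\perp=\Id-\Pi$. To use a \emph{copy of $\sigma$}, we measure $\{\Pi,\Pi^\perp\}$ on one copy of $\rho$, record a null outcome for $\Pi$, and otherwise go on to the intended POVM. Its effect $E$ then occurs with probability $\Tr(E\sigma)$. From now on, $\sigma\succeq0$ and $\Tr\sigma\le1$. For Hermitian $A$ and $B$, put
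\begin{equation}
\langle A,B\rangle_\sigma=\Tr(A\sigma B\sigma),\quad \|A\|_\sigma=\|\sigma^{1/2}A\sigma^{1/2}\|_2 .
\end{equation}
This is a real positive semidefinite form with its seminorm, and $\|A\|_\sigma\le\|A\|_\infty$. ORM measures one inner product, $\langle O,\Id\rangle_\rho$. Our goal is the entire Gram matrix of $\cP_n$. Such Gram matrices are close to having low rank, whatever the rank of the state.

\begin{lemma}[Low effective rank]\label{lem:rank}
Let $A_1,\dots,A_m$ be Hermitian with $\|A_i\|_\infty\le1$, and let $G_{ij}=\langle A_i,A_j\rangle_\sigma/m$. For every $\lambda>0$ there are $G',G''\succeq0$ with
\begin{equation}
G=G'+G'',\quad \rk G'\le\lambda^{-2},\quad \Tr G''\le\lambda .
\end{equation}
Consequently, every orthogonal projector $F$ on $\mathbb R^m$ satisfies
\begin{equation}\label{eq:cuberoot}
\Tr(FGF)\le2\|FGF\|_\infty^{1/3}.
\end{equation}
\end{lemma}

\begin{proof}
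Work in an eigenbasis of $\sigma$, with eigenvalues $p_a$. Then $mG$ is the Gram matrix of the vectors with coordinates $\sqrt{p_ap_b}\,(A_i)_{ab}$. Let $G'$ collect the coordinates with $p_ap_b\ge\lambda^2$, of which there are at most $\lambda^{-2}$. On the others, $p_ap_b\le\lambda(p_a+p_b)/2$. They contribute at most $\lambda\Tr(\sigma A_i^2)\le\lambda$ to each squared norm, so $\Tr G''\le\lambda$. It follows that $\Tr(FGF)\le\lambda^{-2}\|FGF\|_\infty+\lambda$. Unless $FGF=0$, choose $\lambda=\|FGF\|_\infty^{1/3}$.
\end{proof}

\section{Adaptive protocol for all Pauli correlators}\label{sec:protocol}

The main result is the following.

\begin{theorem}[Estimating all Pauli correlators]\label{thm:main}
For every $n$-qubit state $\rho$, with probability at least $1-\delta$, Protocol~\ref{prot:main} estimates all the numbers $\Tr(P\rho Q\rho)$, $P,Q\in\cP_n$, to error $\varepsilon$. It makes single-copy measurements on
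\begin{equation}
\sqrt d\;\poly(n,\varepsilon^{-1},\log\delta^{-1})
\end{equation}
copies, and its classical computation is polynomial in $d$, $\varepsilon^{-1}$ and $\log\delta^{-1}$.
\end{theorem}

Taking $Q=\Id$ gives all $\Tr(P\rho^2)$. Taking also $P=\Id$ gives the purity, so $\Omega(\sqrt d)$ copies are necessary~\cite{CCHL}. Below, $\cO^*$ hides factors polynomial in $n$, the inverse accuracy parameter, and $\log\delta^{-1}$. Each estimation guarantee holds for all of its targets simultaneously, with probability at least $1-\delta$.

\subsection{Screening with random Clifford measurements}

The diagonal entry $\|P\|_\sigma^2$ is the overlap of $\sigma$ with $P\sigma P$. An overlap can be estimated by counting collisions between the two states in a shared random basis~\cite{Elben,ALL}, and Clifford bases suffice~\cite{Zheng,Du}. In such a basis, a Pauli operator only shifts the outcome string. One record taken on $\sigma$ therefore serves as a record for all $4^n$ states $P\sigma P$.

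\begin{lemma}[Estimating the whole diagonal]\label{lem:screen}
All values $\Tr(P\sigma P\sigma)$, $P\in\cP_n$, can be estimated to error $\eta$ from $\cO(\sqrt d\,\eta^{-2}(n+\log\delta^{-1}))$ copies of $\sigma$, using non-adaptive random Clifford measurements.
\end{lemma}

The proof is in Appendix~\ref{app:screen}. By Cauchy--Schwarz, $|\langle P,Q\rangle_\sigma|\le\|P\|_\sigma$, so a small diagonal entry lets us discard its row. The same criterion is used in Ref.~\cite{PVD}, where the diagonal comes from two-copy Bell measurements.

\subsection{Estimating orthogonal families}

We call $A_1,\dots,A_m$ an \emph{orthogonal family} if they are Hermitian, $\|A_i\|_\infty\le1$, and $\Tr(A_iA_j)=0$ for $i\ne j$. Distinct Pauli operators are an example.

Measure $\sqrt d$ copies with the uniform POVM, obtaining vectors $v_j$. As in Liu's filtering method~\cite{Liu}, we use these vectors to build a measurement on fresh copies. Their span occupies only a $d^{-1/2}$ fraction of the Hilbert space. For an orthogonal family of size $\sqrt d$, the $d$ vectors $A_iv_j$ still fit into one POVM after a polylogarithmic rescaling. In this way, $\sqrt d$ experiments run in parallel.

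\begin{lemma}[Estimating a matching]\label{lem:matching}
Let $A_1,\dots,A_m$ be an orthogonal family and $\pi$ an involution of its index set. All values $\langle A_i,A_{\pi(i)}\rangle_\sigma$ can be estimated to error $\zeta$ from
\begin{equation}
\cO\!\left(\frac{\sqrt d+m}{\zeta^2}\,\log^{3/2}\!\Big(\frac d\zeta\Big)\log\frac{2m}\delta\right)
\end{equation}
copies. The same bound with $m=1$ applies to one value $\langle A,B\rangle_\sigma$, for arbitrary Hermitian $A,B$ of operator norm at most one.
\end{lemma}

Appendix~\ref{app:matching} contains the proof. Covering every pair would take $m$ matchings. Lemma~\ref{lem:rank} allows us to use far fewer.

\begin{theorem}[Additive cost for orthogonal families]\label{thm:orth}
For an orthogonal family $A_1,\dots,A_M$, all $M^2$ values $\Tr(A_i\sigma A_j\sigma)$ can be estimated to error $\varepsilon$ from $\cO^*(\sqrt d+M)$ copies.
\end{theorem}

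Adjoining the identity to $M$ traceless orthogonal observables gives all $\Tr(A_i\rho^2)$. Compared with repeated ORM, the product $M\sqrt d$ becomes a sum.

The proof, in Appendix~\ref{app:orth}, combines spectral estimation from sampled entries~\cite{AM} with repeated halving~\cite{Cohen}. A few random matchings reveal the leading eigenvectors of the Gram matrix. These express at least half of the $A_i$, approximately in $\|\cdot\|_\sigma$, through a few known operators. Further matchings certify which $A_i$ are well represented, and we repeat on the rest.

\subsection{Estimating the full Pauli family}

Theorem~\ref{thm:orth} suffices if at most $\sqrt d$ operators survive the screening. However, a stabilizer state has $d$ survivors. The next lemma turns an excess of survivors into information about the state.

\begin{lemma}[Extracting a heavy direction]\label{lem:extract}
Suppose that we know $m=\lceil\sqrt d\rceil$ distinct Pauli operators with $\|P_i\|_\sigma^2\ge\eta$. Then $\cO^*(\sqrt d)$ copies suffice to find, with probability at least $1-\delta$, a unit vector $w$ with $\bra w\sigma\ket w\ge\eta^3/64$.
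\end{lemma}

\begin{proof}
Let $G_{ij}=\langle P_i,P_j\rangle_\sigma/m$ and $\mu=\eta^3/8$. Since $\Tr G\ge\eta$, Eq.~\eqref{eq:cuberoot} gives $\|G\|_\infty\ge\mu$. Theorem~\ref{thm:orth} with error $\mu/4$ gives a real symmetric $\hat G$ with $\|\hat G-G\|_\infty\le\mu/4$. Let $e$ be its top unit eigenvector, and set $B=m^{-1/2}\sum_ie_iP_i$. Then $\|B\|_\infty\le1$, and
\begin{equation}
\Tr(B^2)=\frac dm\le\sqrt d,\qquad \|B\|_\sigma^2=e^{\mathsf T}Ge\ge\frac\mu2 .
\end{equation}
Let $\Theta$ project onto the eigenvectors of $B$ whose eigenvalues have modulus at least $\sqrt\mu/5$. Its rank is at most $25\sqrt d/\mu$. The triangle inequality gives $\|\Theta B\|_\sigma\ge\sqrt{\mu/2}-\sqrt\mu/5\ge\sqrt\mu/2$. With $\sigma'=\Theta\sigma\Theta$,
\begin{equation}
\mu/4\le\|\Theta B\|_\sigma^2=\Tr(B\sigma'B\sigma')\le\|\sigma'\|_\infty .
\end{equation}
Tomography on the range of $\Theta$ estimates $\sigma'$ to operator-norm error $\mu/16$ from $\cO^*(\sqrt d)$ copies (Appendix~\ref{app:prelim}). The top eigenvector $w$ of this estimate has $\bra w\sigma\ket w\ge\mu/8$.
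\end{proof}

A state has only a bounded number of orthogonal heavy directions. Filtering them out changes each observable by a low-rank term, which classical shadows can restore (Appendix~\ref{app:lowrank}).

\begin{lemma}[Low-rank corrections]\label{lem:lowrank}
Consider $L$ pairs of Hermitian matrices $(C_i,A_i)$ with $\Tr(C_i^2)\le R$ and $\|A_i\|_\infty\le1$, where $R\ge1$. All values $\Tr(C_i\rho A_i\rho)$ can be estimated to error $\varepsilon$ from $\cO(\sqrt d\,R\,\varepsilon^{-2}\log(L/\delta))$ copies.
\end{lemma}

\begin{protocol}[Estimating all $\Tr(P\rho Q\rho)$]\label{prot:main}
Set $\eta=\varepsilon^2/8$ and $\Pi=0$. Every step uses fresh copies.
\begin{enumerate}
\item Put $\sigma=\Pi^\perp\rho\Pi^\perp$. Estimate all $\|P\|_\sigma^2$ to error $\eta/2$ by Lemma~\ref{lem:screen}. Let $S$ contain the operators whose estimate is at least $3\eta/2$.
\item If $|S|\ge\lceil\sqrt d\rceil$, apply Lemma~\ref{lem:extract} to that many members of $S$. Adjoin $\Pi^\perp w$ to the range of $\Pi$ and return to step~1. Abort if this happens more than $64/\eta^3$ times.
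\item Estimate $\langle P,Q\rangle_\sigma$ for $P,Q\in S$ to error $\varepsilon/2$ by Theorem~\ref{thm:orth}. Use the estimate $0$ for every other pair.
\item Write $\bar P=\Pi^\perp P\Pi^\perp$. By Lemma~\ref{lem:lowrank}, estimate all $\langle P-\bar P,Q\rangle_\rho$ and $\langle Q-\bar Q,\bar P\rangle_\rho$ to error $\varepsilon/4$. Add both to the estimate from step~3 and output the sum.
\end{enumerate}
\end{protocol}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $\cO(\eta^{-3})$ subroutine calls, each using $\cO^*(\sqrt d)$ copies. Divide the failure probability evenly among them, and assume that all succeed. Then $\|P\|_\sigma^2\ge\eta$ on $S$, and $\|P\|_\sigma^2\le2\eta$ outside $S$.

In step~2, the unit vector $w'$ along $\Pi^\perp w$ satisfies $\bra{w'}\rho\ket{w'}\ge\bra w\sigma\ket w\ge\eta^3/64$. Each pass increases $\Tr(\Pi\rho)$ by at least this amount. Hence the protocol does not abort, and $\rk\Pi\le64/\eta^3$.

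In step~3, a pair with a member outside $S$ has $|\langle P,Q\rangle_\sigma|\le\sqrt{2\eta}=\varepsilon/2$. In step~4, $P-\bar P=\Pi P+\Pi^\perp P\Pi$ has squared Hilbert--Schmidt norm at most $2\rk\Pi$, so Lemma~\ref{lem:lowrank} applies with $R=128/\eta^3$ and $L=2\cdot16^n$. Since $\langle P,Q\rangle_\sigma=\langle\bar P,\bar Q\rangle_\rho$,
\begin{equation}
\langle P,Q\rangle_\rho=\langle P,Q\rangle_\sigma+\langle P-\bar P,Q\rangle_\rho+\langle Q-\bar Q,\bar P\rangle_\rho .
\end{equation}
The three errors add up to at most $\varepsilon$. All classical steps consist of counting, taking medians, and linear algebra on matrices of size $\poly(d)$.
\end{proof}

\section{Limits of single-copy measurements}\label{sec:limits}

\subsection{Adaptivity is necessary}

Lemma~\ref{lem:screen} needs no feedback, so one may hope that a better random ensemble would give all $\Tr(P\rho^2)$ as well. This is impossible.

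\begin{theorem}[Lower bound for non-adaptive protocols]\label{thm:nonadaptive}
For every integer $K\ge3$ there are $\varepsilon_K,c_K>0$ such that the following holds for all sufficiently large $d$. Suppose that, for every $\rho$ and each $P\in\cP_n$, the record of one non-adaptive single-copy protocol yields $\Tr(P\rho^2)$ to error $\varepsilon_K$ with probability at least $2/3$. Then the protocol uses at least $c_Kd^{1-2/K}$ copies.
\end{theorem}

With Theorem~\ref{thm:main}, this is an almost quadratic advantage of adaptivity at degree two. For a single moment $\Tr(\rho^t)$ at constant error, such an advantage begins only at $t=4$~\cite{Liu}. The proof in Appendix~\ref{app:nonadaptive} follows Liu's strategy of interpolating between Gaussian ensembles. We tilt the covariances along a hidden Pauli operator and choose the path so that, at low orders, only terms linear in that operator survive.

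\subsection{Every observable is equally hard}

\begin{theorem}[Lower bound for every observable]\label{thm:every}
Let $d\ge128$ and $\varepsilon\le1/320$, and let $O$ be any Hermitian matrix with $\|O\|_\infty=1$. Every single-copy protocol, adaptive or not, that estimates $\Tr(O\rho^2)$ to error $\varepsilon$ for all $\rho$ uses
\begin{equation}
\Omega\!\left(\max\Big\{\frac{\sqrt d}{\varepsilon},\frac1{\varepsilon^2}\Big\}\right)
\end{equation}
copies. The implied constant is absolute.
\end{theorem}

The proof is in Appendix~\ref{app:every}. The bound matches Fact~\ref{fact:orm} up to its factor $\log\log\varepsilon^{-1}$. That factor disappears if the $l$th dichotomic component in ORM is assigned failure probability $2^{-l}\delta$, because the component costs decrease geometrically. A rank-one projector is thus as hard as the identity. For $O=\Id$, the theorem also strengthens the adaptive bound $\Omega(\sqrt{d/\varepsilon})$ of Ref.~\cite{GHYZ}; see Ref.~\cite{LW} for the relative-error problem.

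\section{Applications}\label{sec:applications}

\subsection{Virtual distillation at every order}

If $\Tr(\rho^2)\ge1/\poly(n)$, Theorem~\ref{thm:main} gives every Pauli expectation value of $\rho^2/\Tr(\rho^2)$ from $\cO^*(\sqrt d)$ copies. A promise of constant purity does not help with the linear problem. Mixing an arbitrary input equally with a known pure state raises its purity to at least $1/4$, so the $\Omega(d)$ lower bound of Ref.~\cite{CCHL} persists.

The Gram matrix also controls higher powers. For Hermitian $A$ and $t\ge2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:powers}
|\Tr(A\rho^t)|\le\|A\|_\rho\,\|\rho^{t-1}\|_2\le\|A\|_\rho .
\end{equation}
An approximate linear relation in $\|\cdot\|_\rho$ therefore holds at all these orders at once.

\begin{theorem}[Reduction to a few Pauli observables]\label{thm:rep}
From $\cO^*(\sqrt d)$ single copies one can find, with probability at least $1-\delta$, operators $P_1,\dots,P_k\in\cP_n$ with $k=\cO(\varepsilon^{-4}\log\varepsilon^{-1})$, and vectors $c_P\in\mathbb R^k$ with $\|c_P\|_2\le\sqrt3$, such that
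\begin{equation}
\Big\|P-\sum_{j=1}^kc_{P,j}P_j\Big\|_\rho\le\varepsilon\quad\text{for all }P\in\cP_n .
\end{equation}
\end{theorem}

Appendix~\ref{app:rep} derives this from Theorem~\ref{thm:main} by classical post-processing.

\begin{corollary}[Optimal Pauli shadow tomography of $\rho^t$]
Fix $t\ge3$ and a sufficiently small constant error, and let $h=\lceil\log_2t\rceil$. The single-copy sample complexity of estimating all $4^n$ values $\Tr(P\rho^t)$ is $\Theta(d^{h/(h+1)})$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rep} with error $\varepsilon/2$. Its cost $\sqrt d\,\poly(n)$ is of lower order, because $h\ge2$. Estimate the constantly many values $\Tr(P_j\rho^t)$ to error $\varepsilon/(2\sqrt{3k})$ by Fact~\ref{fact:liu}, taking medians to reduce the failure probability. By Eq.~\eqref{eq:powers}, their combinations with coefficients $c_P$ have error at most $\varepsilon$. The lower bound is the case $P=\Id$.
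\end{proof}

In particular, the full Pauli expansions of $\rho^3$ and $\rho^4$ cost $\Theta(d^{2/3})$ copies, with no factor that grows with the number of observables.

\subsection{Pauli shadow tomography of low-rank states}

\begin{corollary}[Linear properties of low-rank states]\label{cor:pure}
If $\rk\rho\le r$, all values $\Tr(P\rho)$ can be estimated to error $\varepsilon$ from $\sqrt d\,\poly(n,r,\varepsilon^{-1})$ single copies. At error $1/4$, even pure states require $\Omega(\sqrt d)$ copies.
\end{corollary}

For the upper bound, use $|\Tr(A\rho)|\le\sqrt r\,\|A\|_\rho$. Apply Theorem~\ref{thm:rep} with error $\varepsilon/(2\sqrt r)$, then measure the $k$ operators $P_j$ directly to error $\varepsilon/(2\sqrt{3k})$. The lower bound is proved at the end of Appendix~\ref{app:every}.

\subsection{Detection of mixed-state order}

Strong-to-weak symmetry breaking is commonly probed through the R\'enyi-2 correlators $\Tr(P\rho P\rho)/\Tr(\rho^2)$~\cite{LeeJianXu,Lessa}. Lemma~\ref{lem:screen} gives all their numerators, for strings of every weight, from one set of Clifford measurements. More generally, let $A=\sum_Pa_PP$ and $B=\sum_Pb_PP$ be chosen after the experiment. The output of Protocol~\ref{prot:main} determines $\Tr(A\rho B\rho)$ to error $\varepsilon\|a\|_1\|b\|_1$. This covers local Hamiltonians and stabilizer projectors, and it provides for these operators the estimator of $\Tr(O_1\rho O_2\rho)$ asked for in Ref.~\cite{Du}.

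\section{Summary and outlook}\label{sec:outlook}

For every fixed $t\ge2$, the Pauli expansion of $\rho^t$ has the same single-copy exponent as its trace. This exponent is below one, so the linear case $t=1$ is the most expensive. For $t=2$, the saving requires classical feedback, and the remaining cost $\sqrt d$ is unavoidable for every observable of norm one.

Our upper bound settles the dependence on dimension but is not yet practical. The polynomial in $n/\varepsilon$ has a large degree, which we have not optimized. The screening step uses Clifford circuits, whereas Lemma~\ref{lem:matching} uses general POVMs for which we give no efficient circuit. The optimal dependence on $\varepsilon$ for the full Pauli family, and the least number of feedback rounds, remain open. It would also be useful to know which families of observables admit a screening step like Lemma~\ref{lem:screen}.

\onecolumngrid
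\appendix

\section{Preliminaries}\label{app:prelim}

\emph{Median of means.} Suppose that one run of an experiment gives $L$ random variables, each of variance at most $v$. Then $\cO((1+v/\varepsilon^2)\log(L/\delta))$ independent runs give all their means to error $\varepsilon$, with probability at least $1-\delta$.

\emph{Matrix Bernstein inequality}~\cite{Tropp}. Let $Z_j$ be independent centered Hermitian $D\times D$ matrices with $\|Z_j\|_\infty\le b$ and $\|\sum_j\bE Z_j^2\|_\infty\le v$. Then
\begin{equation}\label{eq:bernstein}
\Pr\Big[\big\|\textstyle\sum_jZ_j\big\|_\infty\ge u\Big]\le2D\exp\Big(-\dfrac{u^2}{2v+2bu/3}\Big).
\end{equation}

\emph{The uniform POVM.} In dimension $D$, this POVM returns a unit vector $v$ with density $D\bra v\sigma\ket v\le D$ relative to Haar measure. We set $v=0$ for a null outcome. The $k$th Haar moment of $\ketbra v$ is the sum of the permutation operators divided by $D(D+1)\cdots(D+k-1)$. Hence, for $\tau\succeq0$ with $\Tr\tau\le1$,
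\begin{equation}\label{eq:uniform}
\bE\ketbra v=\frac{(\Tr\sigma)\Id+\sigma}{D+1},\qquad \bE\bra v\tau\ket v^2\le\frac6{(D+1)(D+2)} .
\end{equation}
The snapshot $\hat\sigma=(D+1)\ketbra v-\Id$, set to zero for a null outcome, has mean $\sigma$, norm at most $D$, and $\bE\hat\sigma^2\preceq2D\,\Id$. By Eq.~\eqref{eq:bernstein}, the average of $\cO(D\mu^{-2}\log(D/\delta))$ snapshots has operator-norm error at most $\mu$ with probability $1-\delta$~\cite{GKKT}. For a normalized state and Hermitian $A$, one also has $\mathrm{Var}[\Tr(A\hat\rho)]\le3\Tr(A^2)$~\cite{HKP}.

\section{Additional analysis of the adaptive protocol}

\subsection{Proof of Lemma~\ref{lem:screen}}\label{app:screen}

Draw a uniformly random Clifford unitary $U$, apply it to $N=\lceil\sqrt d\rceil+1$ copies, and measure them in the computational basis. The outcomes $s_1,\dots,s_N$ have probabilities $p_s=\bra sU\sigma U^\dagger\ket s$. For each $P$ there is a string $a_P$ with $UPU^\dagger\ket s\propto\ket{s\oplus a_P}$ for all $s$. Define
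\begin{equation}
Z_P=d\binom N2^{-1}\#\{i<j:\ s_i\oplus s_j=a_P\},\qquad z_P=\bE[Z_P|U]=d\sum_sp_sp_{s\oplus a_P},
\end{equation}
where pairs containing a null outcome are not counted. Since $p_{s\oplus a_P}=\bra sUP\sigma PU^\dagger\ket s$, the 2-design property gives
\begin{equation}\label{eq:screenmean}
\bE Z_P=\frac d{d+1}\big[(\Tr\sigma)^2+\|P\|_\sigma^2\big].
\end{equation}

Put $z=d\sum_sp_s^2$. We have $z_P\le z$ and $\sum_sp_sp_{s\oplus a_P}^2\le\sum_sp_s^3\le(z/d)^{3/2}$. Only equal or overlapping index pairs contribute to the conditional variance. Therefore
\begin{equation}
\bE[Z_P^2|U]\le z^2+\frac{2dz}{N(N-1)}+\frac{4\sqrt d\,z^{3/2}}N\le z^2+2z+4z^{3/2}.
\end{equation}

To bound $\bE z^2$, let $r_Q=\Tr(Q\sigma)$, and let $\mathcal L$ be the set of non-identity $Q\in\cP_n$ for which $UQU^\dagger$ is diagonal. Parseval's identity gives $z\le1+y$, where $y=\sum_{Q\in\mathcal L}r_Q^2$. Each non-identity $Q$ belongs to $\mathcal L$ with probability $1/(d+1)$. Two distinct ones both belong with probability $2/[(d+1)(d+2)]$ if they commute, and never otherwise. As $|r_Q|\le1$ and $\sum_Qr_Q^2\le d$, we get $\bE y\le1$ and $\bE y^2\le3$. Thus $\bE z^2\le6$, and $\bE Z_P^2=\cO(1)$ uniformly in $P$.

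The median of means over $\cO(\eta^{-2}\log(4^n/\delta))$ bases estimates all the means in Eq.~\eqref{eq:screenmean}. The frequency of null outcomes estimates $\Tr\sigma$, which completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:matching}}\label{app:matching}

We have $\langle A,B\rangle_\sigma=\|(A+B)/2\|_\sigma^2-\|(A-B)/2\|_\sigma^2$. Taking one index $i$ from each orbit of $\pi$, the operators $(A_i+A_{\pi(i)})/2$ form an orthogonal family, and so do the operators $(A_i-A_{\pi(i)})/2$. For both assertions, it is therefore enough to estimate all $\|X_k\|_\sigma^2$ for an orthogonal family $X_1,\dots,X_m$. After splitting the family into $\cO(1+m/\sqrt d)$ groups, we may assume $m\le\sqrt d$.

Let $N=\lceil\sqrt d\rceil$, $\ell=\log(d/\zeta)$ and $\kappa=C\ell^{3/2}$, for a large absolute constant $C$. In one run, measure $N$ copies with the uniform POVM and form
\begin{equation}
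E_k=\sum_{j=1}^NX_k\ketbra{v_j}X_k .
\end{equation}
Call the run \emph{good} if $\sum_kE_k\preceq\kappa\Id$. In a good run, complete the effects $E_k/\kappa$ to a POVM, measure $N$ fresh copies, and let $n_k$ count the outcome $k$. In a bad run, set $n_k=0$. The output is $Y_k=\kappa(d+1)n_k/N^2$.

\emph{Bad runs are rare.} Put $W_j=\sum_kX_k\ketbra{v_j}X_k$. Its norm equals that of the Gram matrix $(\bra{v_j}X_kX_l\ket{v_j})_{k,l}$, whose diagonal is at most one. Each off-diagonal entry is a $2$-Lipschitz function of $v_j$ with Haar mean $\Tr(X_kX_l)/d=0$. By L\'evy's lemma and the density bound $d$, its modulus exceeds $u$ with probability at most $4d\,e^{-cdu^2}$, for an absolute $c>0$. Take $u=C_1\sqrt{\ell/d}$ and a union bound over the at most $Nm^2$ entries. Except with probability $\zeta^2/200$, all $j$ satisfy $\|W_j\|_\infty\le b:=1+C_1\sqrt\ell$.

Replace $W_j$ by zero when its norm exceeds $b$. The resulting matrices $W'_j$ are independent. By Eq.~\eqref{eq:uniform},
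\begin{equation}
\sum_j\bE W'_j\preceq\frac{2Nm}{d+1}\Id\preceq4\,\Id,\qquad\sum_j\bE (W'_j)^2\preceq4b\,\Id .
\end{equation}
Equation~\eqref{eq:bernstein} gives $\|\sum_jW'_j\|_\infty\le4+\cO(b\ell)\le\kappa$, except with probability $\zeta^2/200$. A run is therefore bad with probability at most $\zeta^2/100$.

\emph{Mean and variance.} Let $y_k=\frac{d+1}N\sum_j\bra{v_j}X_k\sigma X_k\ket{v_j}$. Equation~\eqref{eq:uniform} and convexity give
\begin{equation}
\bE y_k=(\Tr\sigma)\Tr(X_k^2\sigma)+\|X_k\|_\sigma^2\le2,\qquad\bE y_k^2\le6 .
\end{equation}
Given the vectors of a good run, $n_k$ is binomial and $Y_k$ has mean $y_k$. Consequently,
\begin{equation}
|\bE Y_k-\bE y_k|\le\sqrt{6\Pr[\text{bad}]}\le\frac\zeta4,\qquad \bE Y_k^2\le\bE y_k^2+\frac{\kappa(d+1)}{N^2}\bE y_k\le6+4\kappa .
\end{equation}
The median of means over $\cO(\kappa\zeta^{-2}\log(2m/\delta))$ runs gives all $\bE y_k$ to error $\zeta/2$. Measuring $\Id$ and each $X_k^2$ directly gives the products $(\Tr\sigma)\Tr(X_k^2\sigma)$ to error $\zeta/2$, at a further cost of $\cO(m\zeta^{-2}\log(2m/\delta))$ copies. Subtracting proves the lemma. \qed

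\subsection{Proof of Theorem~\ref{thm:orth}}\label{app:orth}

Discard zero operators, so that $M\le d^2$. Set
\begin{equation}
\alpha=\varepsilon^2/64,\qquad\gamma=\alpha^3/1024,\qquad\xi=\alpha\gamma^2/9 .
\end{equation}
We describe a stage that retires at least half of the remaining indices. At most $2n+1$ stages are needed. We divide the failure probability among all estimates below, abort if a stage retires fewer than half, and argue on the event that every estimate is accurate. Label the $m$ remaining operators by $\mathbb Z_m$, and write $\Gamma_{ij}=\langle A_i,A_j\rangle_\sigma$ and $G=\Gamma/m$.

\emph{Step 1: the leading eigenvectors.} For $s\in\mathbb Z_m$, the map $i\mapsto s-i$ is an involution. The symmetric matrix $T_s=\sum_i\Gamma_{i,s-i}\ketbra{i}{s-i}$ has norm at most one, and its mean over uniform $s$ is $G$. By Eq.~\eqref{eq:bernstein}, the average over $\cO^*(1)$ independent shifts is within $\gamma/4$ of $G$ in operator norm. Measure each sampled $T_s$ to entrywise error $\gamma/4$ with Lemma~\ref{lem:matching}. There is one entry per row and column, so the operator-norm error is also at most $\gamma/4$. We obtain a real symmetric $\hat G$ with $\|\hat G-G\|_\infty\le\gamma/2$.

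Let $e_1,\dots,e_r$ be a real orthonormal eigenbasis for the eigenvalues of $\hat G$ that are at least $3\gamma/2$. Put $F=\Id-\sum_ae_ae_a^{\mathsf T}$. Since $e_a^{\mathsf T}Ge_a\ge\gamma$ and $\Tr G\le1$, we have $r\le1/\gamma$. Also $\|FGF\|_\infty\le2\gamma$.

\emph{Step 2: half of the operators are well represented.} Define the known quantities
\begin{equation}
f_a=\sqrt m\,e_a,\qquad B_a=\frac1m\sum_jf_a(j)A_j,\qquad\tilde A_i=\sum_af_a(i)B_a,\qquad w_i=\sum_a|f_a(i)| ,
\end{equation}
and the unknown residuals $R_i=\|A_i-\tilde A_i\|_\sigma^2$. The mean of $f_a(j)^2$ over $j$ is one, so $\|B_a\|_\infty\le1$. Because $A_i-\tilde A_i=\sum_jF_{ij}A_j$, Eq.~\eqref{eq:cuberoot} and Cauchy--Schwarz give
\begin{equation}
\frac1m\sum_iR_i=\Tr(FGF)\le2(2\gamma)^{1/3}=\frac\alpha4,\qquad\frac1m\sum_iw_i^2\le r^2\le\gamma^{-2}.
\end{equation}
By Markov's inequality, at least half of the indices satisfy both $R_i\le\alpha$ and $w_i\le2/\gamma$.

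\emph{Step 3: identifying them.} Expand
\begin{equation}
R_i=\Gamma_{ii}-2\sum_af_a(i)\langle A_i,B_a\rangle_\sigma+\sum_{a,b}f_a(i)f_b(i)\langle B_a,B_b\rangle_\sigma .
\end{equation}
We estimate every inner product here to error $\xi$. Lemma~\ref{lem:matching} gives the $\Gamma_{ii}$ in one call and the $\langle B_a,B_b\rangle_\sigma$ in $r^2$ calls. For the others, use
\begin{equation}
\langle A_i,B_a\rangle_\sigma=\bE_s\big[f_a(s-i)\,\Gamma_{i,s-i}\big].
\end{equation}
The variable in brackets has second moment at most one. Draw a batch of $\lceil32/\xi^2\rceil$ fresh shifts, and measure their matchings to error $\xi/16$. Fix $(i,a)$. With probability at least $7/8$, the batch average formed with the exact entries is within $\xi/2$ of its mean. With probability at least $7/8$, the batch average of $|f_a(s-i)|$ is at most $8$. Both events depend only on the shifts. When both hold, the average formed with the measured entries has error at most $\xi$. Medians over $\cO^*(1)$ batches then handle all pairs $(i,a)$ together.

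If $w_i\le2/\gamma$, the resulting estimate $\hat R_i$ has error at most $\xi(1+w_i)^2\le\alpha$. Retire $i$ when $w_i\le2/\gamma$ and $\hat R_i\le2\alpha$. At least half of the indices retire, and each of them has $\|A_i-\tilde A_i\|_\sigma\le\sqrt{3\alpha}\le\varepsilon/4$.

\emph{Step 4: joining the stages.} For each $i$, keep $\tilde A_i$ from the stage at which it retired. All stages together produce at most $(2n+1)/\gamma$ operators $B_a$. Estimate their pairwise inner products, one at a time, to error $\varepsilon\gamma^2/16$. This determines every $\langle\tilde A_i,\tilde A_j\rangle_\sigma$ to error $\varepsilon/4$. Moreover,
\begin{equation}
|\langle A_i,A_j\rangle_\sigma-\langle\tilde A_i,\tilde A_j\rangle_\sigma|\le2(\varepsilon/4)+(\varepsilon/4)^2<3\varepsilon/4 .
\end{equation}
In total we made $\cO^*(1)$ calls to Lemma~\ref{lem:matching}, each with accuracy polynomial in $\varepsilon$. \qed

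\subsection{Proof of Lemma~\ref{lem:lowrank}}\label{app:lowrank}

This is the usual variance calculation for quadratic shadow estimators~\cite{HKP,Du}. Let $\rho+\Delta_1$ and $\rho+\Delta_2$ be independent averages of $N=\lceil\sqrt d\rceil$ snapshots. In the real Hilbert space of Hermitian matrices, each $\Delta_j$ is centered and has covariance at most $3/N$ times the identity. The estimator $\mathrm{Re}\Tr[C(\rho+\Delta_1)A(\rho+\Delta_2)]$ is unbiased, and its three fluctuating terms are uncorrelated. Each linear term has variance at most $3R/N$. The map $\Delta\mapsto C\Delta A$ has squared Hilbert--Schmidt norm $\Tr(C^2)\Tr(A^2)\le Rd$, so the bilinear term has variance at most $9Rd/N^2$. The total variance is at most $15R$, and the median of means finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

We use the determinant potential familiar from linear bandits~\cite{APS}. Let $\beta=\varepsilon^2/3$. Given a list $P_1,\dots,P_k$ with Gram matrix $\Gamma_{ij}=\langle P_i,P_j\rangle_\rho$, define
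\begin{equation}
J_P(c)=\Big\|P-\sum_jc_jP_j\Big\|_\rho^2+\beta\|c\|_2^2,\qquad c\in\mathbb R^k .
\end{equation}
By the Schur complement formula, appending $P$ multiplies $\det(\Id+\Gamma/\beta)$ by $1+\min_cJ_P(c)/\beta$. Suppose that every appended operator has $\min J_P>\beta$. Apply Lemma~\ref{lem:rank} with $\lambda=\beta/2$, and use $\det(\Id+A+B)\le\det(\Id+A)\det(\Id+B)$ for $A,B\succeq0$. This gives
\begin{equation}
2^k\le\det(\Id+\Gamma/\beta)\le(1+k/\beta)^{4/\beta^2}e^{k/2}.
\end{equation}
Since $\ln2>1/2$, the length is bounded by some $k_0=\cO(\beta^{-2}\log\beta^{-1})$.

As $J_P(0)\le1$, the minimizer of $J_P$ lies in the ball $\|c\|_2^2\le1/\beta$. Run Theorem~\ref{thm:main} with error $\beta(1+\sqrt{k_0/\beta})^{-2}$. For every list of length at most $k_0$, the estimated function $\hat J_P$ is then within $\beta$ of $J_P$ on this ball. Start from the empty list, and append any $P$ for which the minimum of $\hat J_P$ on the ball exceeds $2\beta$. Each such $P$ has $\min J_P>\beta$, so the process stops with $k\le k_0$. At that point every $P$ has a known vector $c_P$ with $J_P(c_P)\le3\beta$, which gives both claimed bounds. \qed

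\section{Lower-bound analysis}

Refining a POVM into rank-one effects loses no information, so we assume that all effects have rank one. An estimator that separates two ensembles with success probability $2/3$ forces total variation distance at least $1/3$ between their records. We bound this distance for each fixed seed and then average over the seed.

\subsection{Proof of Theorem~\ref{thm:nonadaptive}}\label{app:nonadaptive}

In this subsection, $C$ denotes constants that depend only on $K$, and the number of copies is $N\le d^{1-2/K}$. Write the $j$th POVM as $d\ketbra v\mu_j(\mathrm dv)$, where $\mu_j$ is a probability measure on unit vectors. Put $V_j=\ketbra{v_j}-\Id/d$. The norms $\|\cdot\|_{L^p}$ refer to $\mu=\prod_j\mu_j$. Under $\mu$, the $V_j$ are independent and centered, with $\bE_\mu V_j^2\preceq\Id/d$. For every fixed matrix $Y$,
\begin{equation}\label{eq:onestep}
\bE_\mu\|V_jY\|_2^2\le\|Y\|_2^2/d,\qquad\bE_\mu|\Tr(V_jY)|^2\le\bE_\mu\|Yv_j\|^2=\|Y\|_2^2/d .
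\end{equation}
The first inequality also holds for a vector $Y$.

\emph{The ensembles.} Choose distinct numbers $\theta_1(0),\dots,\theta_K(0)$ in $(-1/2,1/2)$, and let them evolve according to
\begin{equation}\label{eq:ode}
\sum_{a=1}^K\dot\theta_a(s)\,\theta_a(s)^i=\delta_{i,0},\qquad0\le i\le K-1 .
\end{equation}
The Vandermonde matrix is invertible. Hence a solution exists on an interval $[0,s_0]$, stays in $(-1/2,1/2)$, and has $|\dot\theta_a|\le C$, where $s_0>0$ depends only on $K$. For $P\ne\Id$, draw independent circular complex Gaussian vectors $g_a$ with covariances $\Sigma_a=\Id+\theta_a(s)P$. With $\lambda=1/(4K)$, set
\begin{equation}
W=\lambda\sum_{a=1}^Kg_ag_a^\dagger,\qquad\rho=\frac1d\Big(\Id+W-\frac{\Tr W}d\Id\Big).
\end{equation}
On the event $\mathcal G=\{\Tr W\le d/2\}$, this is a state with $\rho\succeq\Id/(2d)$. The ensemble at time $s$ is $\rho$ conditioned on $\mathcal G$. Since $\lambda\Sigma_a\preceq\Id/8$ and $\Tr\Sigma_a=d$, we have $\bE e^{\Tr W}=\prod_a\det(\Id-\lambda\Sigma_a)^{-1}\le e^{2d/7}$. Therefore
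\begin{equation}\label{eq:tail}
\bE\big[\mathbf 1_{\mathcal G^c}\,e^{\Tr W/7}\big]\le e^{-3d/7}\,\bE e^{\Tr W}\le e^{-d/7}.
\end{equation}

The variables $g_a^\dagger g_b/d$ and $g_a^\dagger Pg_b/d$ have means $\delta_{ab}$ and $\delta_{ab}\theta_a$, and variances $\cO(1/d)$. It follows that $\Tr(P\rho^2)\to\lambda^2\sum_a\theta_a(s)$ in probability, uniformly in $P$. By Eq.~\eqref{eq:ode}, the limits at the two endpoints differ by $\lambda^2s_0$. With $\varepsilon_K=\lambda^2s_0/3$, the endpoint records must therefore be at distance at least $1/3-o(1)$ for every $P\ne\Id$.

\emph{Differentiating the likelihood.} Put $p_j=1+\Tr(V_jW)$ and $L_J=\prod_{j\notin J}p_j$. On $\mathcal G$, the record has density $L_\emptyset$ with respect to $\mu$. Let $\bE_g$ be the unconditioned Gaussian expectation. Gaussian integration by parts gives, for any matrix $Y$ not depending on the $g_a$,
\begin{equation}\label{eq:ibp}
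\bE_g[g_a^\dagger Yg_a\,L_J]=\Tr(Y\Sigma_a)\,\bE_gL_J+\lambda\sum_{j\notin J}\bE_g\big[g_a^\dagger Y\Sigma_aV_jg_a\,L_{J\cup\{j\}}\big].
\end{equation}
The derivative of the Gaussian log-density in $\theta_a$ is $g_a^\dagger Yg_a-\Tr(Y\Sigma_a)$, with $Y=\Sigma_a^{-1}P\Sigma_a^{-1}$. Applying Eq.~\eqref{eq:ibp} $K$ times yields
\begin{equation}
\begin{split}
\partial_{\theta_a}\bE_gL_\emptyset={}&\sum_{k=1}^{K-1}\lambda^k\sum_{j_1,\dots,j_k}\Tr(PV_{j_1}\Sigma_aV_{j_2}\cdots\Sigma_aV_{j_k})\,\bE_gL_{\{j_1,\dots,j_k\}}\\
&+\lambda^K\sum_{j_1,\dots,j_K}\bE_g\big[g_a^\dagger\Sigma_a^{-1}PV_{j_1}\Sigma_aV_{j_2}\cdots\Sigma_aV_{j_K}g_a\;L_{\{j_1,\dots,j_K\}}\big],
\end{split}
\end{equation}
where the indices in each sum are distinct. Every trace in the first line is a polynomial in $\theta_a$ of degree less than $K$, with coefficients independent of $a$. When we multiply by $\dot\theta_a$ and sum over $a$, Eq.~\eqref{eq:ode} retains only its constant term. Thus
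\begin{equation}
\frac{\mathrm d}{\mathrm ds}\bE_gL_\emptyset=\bE_g\Phi,\qquad\Phi=\sum_{1\le|J|\le K}w_JL_J,
\end{equation}
where, with sums over the orderings of $J$,
\begin{equation}
w_J=\begin{cases}\lambda^k\sum\Tr(PV_{j_1}\cdots V_{j_k}),&|J|=k<K,\\[2pt]
\lambda^K\sum\sum_a\dot\theta_a\,g_a^\dagger\Sigma_a^{-1}PV_{j_1}\Sigma_a\cdots\Sigma_aV_{j_K}g_a,&|J|=K.\end{cases}
\end{equation}
Among the outcomes, $w_J$ depends only on the $v_j$ with $j\in J$, and it has $\mu_j$-mean zero in each of them.

\emph{Bounding the derivative.} Equation~\eqref{eq:onestep} gives $\bE_\mu\|V_{j_1}\cdots V_{j_k}\|_2^2\le d^{1-k}$. For uniform $P\ne\Id$, Parseval's identity gives $\bE_P|\Tr(PY)|^2\le2\|Y\|_2^2/d$. For $|J|=K$, apply Cauchy--Schwarz and then Eq.~\eqref{eq:onestep} $K$ times, using $\|g_a\|^2\le\Tr W/\lambda$. We obtain
\begin{equation}\label{eq:wbounds}
\bE_P\|w_J\|_{L^2}^2\le Cd^{-|J|}\quad(|J|<K),\qquad\|w_J\|_{L^2}^2\le C(\Tr W)^2d^{-K}\quad(|J|=K).
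\end{equation}
For every individual $P$ and $J$, Eq.~\eqref{eq:onestep} also gives the crude bound $\|w_J\|_{L^2}\le C(1+\Tr W)$.

Fix Gaussian vectors in $\mathcal G$, so that $p_j\ge1/2$. Under the product law $L_\emptyset\mu$, the function $w_J/\prod_{j\in J}p_j$ has mean zero in each of its variables. Such functions are orthogonal for distinct sets $J$. Hence
\begin{equation}\label{eq:Phi}
\|\Phi\|_{L^1}^2\le\int\Big|\sum_J\frac{w_J}{\prod_{j\in J}p_j}\Big|^2L_\emptyset\,\mathrm d\mu=\sum_J\int\frac{|w_J|^2}{\prod_{j\in J}p_j}\,\mathrm d\mu\le2^K\sum_J\|w_J\|_{L^2}^2 .
\end{equation}
Outside $\mathcal G$, use $\|p_j\|_{L^1}\le1+2\Tr W/d$. Both $\|\Phi\|_{L^1}$ and $\|L_\emptyset\|_{L^1}$ are at most $Cd^K(1+\Tr W)e^{2N\Tr W/d}$, which is below $e^{\Tr W/7}$ for large $d$. By Eq.~\eqref{eq:tail}, this event contributes $o(1)$ to the derivative. For the same reason, conditioning on $\mathcal G$ changes $\bE_gL_\emptyset$ by $o(1)$ in $L^1$.

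There are at most $N^k$ sets of size $k$. Insert Eq.~\eqref{eq:wbounds} into Eq.~\eqref{eq:Phi} and integrate over $s$. The distance between the endpoint records satisfies
\begin{equation}
\bE_P\,\TV\le C\Big(\sqrt{N/d}+\sqrt{N^Kd^{2-K}}\Big)+o(1).
\end{equation}
If $N\le c_Kd^{1-2/K}$ with $c_K$ small enough, this is below $1/4$ for large $d$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:every}}\label{app:every}

We write outcomes as discrete; for continuous POVMs the sums become integrals. Define
\begin{equation}
H(p,q)=1-\sum_y\sqrt{p_yq_y},\qquad\Delta(p,q)=\sum_y\frac{(p_y-q_y)^2}{p_y+q_y}.
\end{equation}
With natural logarithms, the standard comparisons are $2H\le\Delta\le4H\le2\,\mathrm{KL}$. We need a simple form of Hellinger subadditivity~\cite{Jayram}.

\begin{lemma}[From single steps to the whole record]\label{lem:chain}
Let $\mathsf A$ and $\mathsf B$ be laws of a sequence of $N$ outcomes. Let $H_j$ be the value of $H$ between their conditional laws at step $j$, given the past. If $\bE_{\mathsf A}\sum_jH_j\le b^2$ with $0<b<1$, then $\TV(\mathsf A,\mathsf B)\le b+2\sqrt{2b}$.
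\end{lemma}

\begin{proof}
Let $\mathsf B'$ use the conditional laws of $\mathsf B$ as long as $H_1+\dots+H_j\le b$, and those of $\mathsf A$ afterwards. This is well defined because $H_j$ is determined before step $j$. On every path, the one-step values of $H$ between $\mathsf A$ and $\mathsf B'$ sum to at most $b$. Induction on the number of steps, using $(1-u)(1-v)\ge1-u-v$, gives $H(\mathsf A,\mathsf B')\le b$. Hence $\TV(\mathsf A,\mathsf B')\le\sqrt{2b}$. By Markov's inequality, the switch has probability at most $b$ under $\mathsf A$, and so at most $b+\sqrt{2b}$ under $\mathsf B'$. This last probability bounds $\TV(\mathsf B',\mathsf B)$.
\end{proof}

\emph{The ensemble.} Changing the sign of $O$ if needed, assume that $1$ is an eigenvalue. Among the other $d-1$ eigenvalues, either $d/2$ are at least $-1/2$, or $d/2$ are below $-1/2$. In the second case, change the sign again. In both cases we can choose an eigenvector $\ket0$, with eigenvalue $o_0\ge1/2$, and $D=d/2-1$ further orthonormal eigenvectors with $o_0+o_i\ge1/2$. Let $\mathcal K$ be the span of the latter, and let $\tau$ be its maximally mixed state. Put $x=40\varepsilon\le1/8$. For Haar-random $\psi\in\mathcal K$, consider
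\begin{equation}
\rho_\psi=\tfrac12\ketbra\phi+\tfrac{1-x}2\,\tau,\qquad\ket\phi=\ket0+\sqrt x\ket\psi,\qquad\rho_*=\bE\rho_\psi=\tfrac12\ketbra0+\tfrac12\tau .
\end{equation}
A similar superposition with a fixed reference vector appears in the distributed lower bound of Ref.~\cite{ALL}. With $o_\psi=\bra\psi O\ket\psi$ and $\bar o=\Tr(O\tau)$,
\begin{equation}
\Tr(O\rho_\psi^2)-\Tr(O\rho_*^2)=\frac x4\Big[o_0+o_\psi+xo_\psi+\frac{2(1-x)o_\psi-(2-x)\bar o}D\Big]\ge\frac x4\Big[\frac12-x-\frac4D\Big]>2\varepsilon .
\end{equation}
An estimator must therefore distinguish the record law $\mathsf A$ for random $\rho_\psi$ from the law $\mathsf B$ for $\rho_*$.

For the rank-one effect with outcome $y$, let $a_y$ and $w_y$ be the components of its vector along $\ket0$ and in $\mathcal K$. Then $\sum_y\ketbra{w_y}=\Id_{\mathcal K}$. With $t_y=\|w_y\|^2/D$, the outcome probabilities for $\rho_\psi$ and $\rho_*$ are
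\begin{equation}
p_y(\psi)=\tfrac12\big|\bar a_y+\sqrt x\braket{w_y}{\psi}\big|^2+\tfrac{1-x}2t_y,\qquad q_y=\tfrac12(|a_y|^2+t_y).
\end{equation}

\emph{The record reveals little about $\psi$.} We bound mutual information by Fisher information, in the spirit of Ref.~\cite{Aras}. The gradient on the sphere satisfies $\|\nabla p_y\|^2\le2xp_y\|w_y\|^2$. Thus $\sum_y\|\nabla p_y\|^2/p_y\le2xD$ for every POVM and every $\psi$. For fixed $\psi$, the scores of successive outcomes are martingale differences. The likelihood $p_T(\psi)$ of a record $T$ of length at most $N$ therefore obeys $\sum_T\|\nabla p_T\|^2/p_T\le2xDN$. The logarithmic Sobolev inequality on the unit sphere of $\mathbb R^{2D}$ states that $\mathrm{Ent}(f^2)\le\frac2{2D-1}\bE\|\nabla f\|^2$~\cite{MW}. Applied to $f=\sqrt{p_T}$, it gives
\begin{equation}\label{eq:mi}
I(\psi;T)=\sum_T\mathrm{Ent}(p_T)\le\frac{xDN}{2D-1}\le xN .
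\end{equation}

\emph{The posterior moments stay close to those of the prior.} Let $\nu$ be the posterior after a partial record. Put $\kappa=\mathrm{KL}(\nu\|\mathrm{Haar})$, $u=\bE_\nu\psi$ and $\Sigma=\bE_\nu\ketbra\psi$. The matrix $\Sigma$ is invertible because $\nu$ has a density. Under Haar measure, for every vector $z$ and every $A\succ0$,
\begin{equation}
\bE\,e^{2\mathrm{Re}\braket{z}{\psi}}\le e^{\|z\|^2/D},\qquad\bE\bra\psi A\ket\psi^{-D}=1/\det A .
\end{equation}
The first is the sub-Gaussian bound for the sphere. The second is the complex Gaussian integral in polar coordinates. Use the variational inequality $\kappa\ge\bE_\nu f-\log\bE e^f$, first with $f=2D\,\mathrm{Re}\braket{u}{\psi}$ and then with $f=-D\log\bra\psi(D\Sigma)^{-1}\ket\psi$. In the second case, $\bE_\nu f\ge0$ by Jensen's inequality. We get
\begin{equation}\label{eq:posterior}
\|u\|^2\le\kappa/D,\qquad S(\tau\|\Sigma)=-\tfrac1D\log\det(D\Sigma)\le\kappa/D,
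\end{equation}
where $S$ is the quantum relative entropy.

\emph{Comparing the records.} Under $\mathsf A$, the next outcome has law $\bar p_y=\bE_\nu p_y(\psi)$. With $s_y=\bra{w_y}\Sigma\ket{w_y}$,
\begin{equation}
\bar p_y-q_y=\sqrt x\,\mathrm{Re}\big(a_y\braket{w_y}{u}\big)+\tfrac x2(s_y-t_y).
\end{equation}
We have $\bar p_y+q_y\ge|a_y|^2/2$. The inequality $|a+z|^2+|a|^2\ge|z|^2/2$ also gives $\bar p_y+q_y\ge x(s_y+t_y)/4$. Use the first bound for the first term and the second bound for the second term. Data processing and Eq.~\eqref{eq:posterior} then give
\begin{equation}
\Delta(\bar p,q)\le4x\|u\|^2+2x\Delta(s,t)\le4x\|u\|^2+4xS(\tau\|\Sigma)\le8x\kappa/D .
\end{equation}
By Eq.~\eqref{eq:mi}, $\bE_{\mathsf A}\kappa\le xN$ at each step. Hence $\bE_{\mathsf A}\sum_jH_j\le4x^2N^2/D$. By Lemma~\ref{lem:chain}, distance $1/3$ requires $N=\Omega(\sqrt D/x)=\Omega(\sqrt d/\varepsilon)$.

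For the other term, take $\rho=p\ketbra0+(1-p)\tau$ with $p\in[1/2,3/4]$. The derivative of $\Tr(O\rho^2)=p^2o_0+(1-p)^2\bar o/D$ in $p$ is at least $1/4$. One toss of a coin with bias $p$ prepares one copy of this state. An estimator thus determines the bias to error $4\varepsilon$, which takes $\Omega(\varepsilon^{-2})$ tosses. \qed

\begin{proof}[Proof of the lower bound in Corollary~\ref{cor:pure}]
For a POVM $d\ketbra v\mu(\mathrm dv)$, the value of $\Delta$ between the outcome laws of $\Id/d$ and $(\Id+P)/d$ is at most $\int\bra vP\ket v^2\mu(\mathrm dv)$. The average of this bound over $P\ne\Id$ is $1/(d+1)$. Apply Lemma~\ref{lem:chain}, with $\mathsf A$ the record of $\Id/d$. If $N=o(d)$, some $P\ne\Id$ gives records at distance $o(1)$. In dimension $D$, the records of a Haar-random pure state and of the maximally mixed state are at distance at most $N^2/D$~\cite{CCHL}. Use this on the whole space and on the $+1$ eigenspace of $P$. With $o(\sqrt d)$ copies, random pure states from these two spaces cannot be distinguished. Their values of $\Tr(P\rho)$ are, respectively, $o(1)$ in probability and exactly $1$.
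\end{proof}

\end{document}
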